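\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the uniform convergence rate in\\ locally stationary nonparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Vogt's theorem on the uniform convergence rate of the Nadaraya--Watson estimator for locally stationary, strongly mixing data. The stochastic error is controlled by Fourier inversion on cubes of the size of the bandwidth and by an elementary maximal inequality. The bias is reduced to a single expectation. We need no approximation on a fine grid, no coupling and no Bernstein-type theorem: the only fact about mixing that we quote is the classical covariance inequality. The argument covers the original statement in full and works under weaker restrictions on the mixing rate and the bandwidth.
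\end{abstract}

\section{Introduction}

The mechanism that generates a time series often drifts during the period of observation. Local stationarity, a concept due to Dahlhaus \cite{Dahlhaus}, allows for such drift while keeping asymptotic analysis possible. Vogt \cite{Vogt} used it to study the regression model
\begin{equation}\label{model}
Y_{t,T}=m\Bigl(\frac tT,X_{t,T}\Bigr)+\varepsilon_{t,T},\qquad
\E[\varepsilon_{t,T}\mid X_{t,T}]=0,\qquad t=1,\dots,T,
\end{equation}
with locally stationary covariates in $\R^d$. His main estimation result, Theorem 4.2 of \cite{Vogt}, says that the Nadaraya--Watson (NW) estimator with bandwidth $h$ has a uniform error of order
\begin{equation}\label{vogt-rate}
O_p\Bigl(\sqrt{\frac{\log T}{Th^{d+1}}}+\frac1{T^rh^d}+h^2\Bigr),
\end{equation}
where $r\in(0,1]$ describes the quality of the stationary approximation.

The stochastic part of that proof, Theorem 4.1 of \cite{Vogt}, follows Hansen \cite{Hansen}; see also Masry \cite{Masry} and Kristensen \cite{Kristensen}. In Hansen's method, the data are truncated and the supremum is replaced by a maximum over a grid much finer than the bandwidth. A second, dominating kernel controls the discretization error. Both kernel averages are then treated with the exponential inequality of Liebscher \cite{Liebscher}, which rests on the coupling theory of Rio \cite{Rio}. For the bias, Vogt introduces a smooth cutoff, decomposes the expectation into four terms and uses two lemmas on Riemann sums. Later work has extended the scope of the theory. Kurisu \cite{Kurisu} considers functional covariates, and Park \cite{Park} treats local linear estimators under Vogt's restrictions on the mixing rate and the bandwidth. Matsuoka and Torrent \cite{MT} adapt Hansen's method to fixed designs, again by means of the Liebscher--Rio inequality.

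The purpose of this paper is to prove Vogt's Theorem 4.2, together with his Theorem 4.1, by simpler means. There are three ingredients.

The first is Fourier inversion of the kernel. Parzen \cite{Parzen}, Bierens \cite{Bierens} and Andrews \cite{Andrews} use it to remove the supremum from a kernel average. In its classical form, the device ignores the small support of the kernel and gives a suboptimal rate. We apply it separately on cubes with side of order $h$. This recovers the rate in (\ref{vogt-rate}) and leaves no discretization error.

The second is a bound on the expected maximum of finitely many mixing sums. We obtain it in a few lines by dividing the exponential of each block sum by its conditional mean. Such normalizations are familiar from martingale inequalities; cf.\ Freedman \cite{Freedman} and de la Pe\~na \cite{Pena}. A different martingale substitute for coupling appears in Dedecker and Merlev\`ede \cite{DM}.

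The third is to expand $m$ before taking expectations, as is customary for local polynomial estimators \cite{Masry}. Only one type of expectation then remains. We compute it by a single comparison, which accounts for the nonstationarity and for the discreteness of time at once.

Section \ref{sec-ls} recalls the definitions. Section \ref{sec-est} states the results and explains how they contain those of \cite{Vogt}. Complete proofs are given in the two appendices.

\section{Local stationarity and mixing}\label{sec-ls}

We work with Vogt's notion of local stationarity.

\begin{definition}\label{def-ls}
An array $\{X_{t,T}\}$ in $\R^d$ is locally stationary if there are constants $\rho>0$, $C<\infty$ and, for every $u\in[0,1]$, a strictly stationary process $\{X_t(u)\}$ with marginal density $f(u,\cdot)$ such that, for all $u$, $t$ and $T$,
\[
\|X_{t,T}-X_t(u)\|\le\Bigl(\Bigl|\frac tT-u\Bigr|+\frac1T\Bigr)U_{t,T}(u)\quad\text{a.s.}
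\]
with positive variables $U_{t,T}(u)$ satisfying $\E[U_{t,T}(u)^\rho]\le C$. We put $r=\min\{\rho,1\}$.
\end{definition}

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\pr(A\cap B)-\pr(A)\pr(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficients of an array $\{V_{t,T}\}$ are
\[
\alpha(k)=\sup_{t,T:\,1\le t\le T-k}\alpha\bigl(\sigma(V_{1,T},\dots,V_{t,T}),\,\sigma(V_{t+k,T},\dots,V_{T,T})\bigr),
\]
and the array is $\alpha$-mixing if they tend to zero. We shall use the covariance inequality of Ibragimov and Davydov; see \cite[Theorem A.5 and Corollary A.2]{HH}. If the real variables $U$ and $V$ are measurable with respect to $\mathcal A$ and $\mathcal B$, respectively, and lie in $L^p$ with $2<p\le\infty$, then
\begin{equation}\label{cov}
|\Cov(U,V)|\le 8\,\alpha(\mathcal A,\mathcal B)^{1-2/p}\,\|U\|_p\|V\|_p.
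\end{equation}

\section{Kernel estimation}\label{sec-est}

\subsection{Estimation procedure}

It is convenient to treat time as coordinate number zero. Write $z=(u,x)$ and $Z_t=(t/T,X_{t,T})$. Given a symmetric kernel $K$, let $\KK(w)=\prod_{j=0}^dK(w^j)$ for $w=(w^0,\dots,w^d)$. The NW estimator in model (\ref{model}) is
\[
\hat m(z)=\frac{\sum_{t=1}^T\KK((Z_t-z)/h)\,Y_{t,T}}{\sum_{t=1}^T\KK((Z_t-z)/h)},
\]
with $\hat m(z)=0$ if the denominator vanishes. We abbreviate
\[
a_T=\sqrt{\frac{\log T}{Th^{d+1}}},\qquad b_T=\frac1{T^rh^{d+r}}.
\]
Throughout, $S\subset\R^d$ is compact and $h=h_T\to0$.

\subsection{Assumptions}

The conditions on the model are those of \cite{Vogt}, and we keep their labels.
\begin{itemize}
\item[(C1)] $\{X_{t,T}\}$ satisfies Definition \ref{def-ls}.
\item[(C2)] The time derivative $\partial_0f$ exists and is continuous on $[0,1]\times\R^d$.
\item[(C3)] The mixing coefficients of $\{X_{t,T},\varepsilon_{t,T}\}$ tend to zero.
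\item[(C4)] The spatial derivatives $\partial_1f,\dots,\partial_df$ exist and are continuous on $[0,1]\times\R^d$.
\item[(C5)] $m$ is of class $C^2$ on $[0,1]\times\R^d$.
\item[(C6)] $K$ is a symmetric Lipschitz kernel that vanishes outside $[-C_1,C_1]$.
\end{itemize}
The word kernel includes the normalization $\int K=1$, which is tacit in \cite{Vogt}. Negative values of $K$ are allowed. We set $I_h=[C_1h,1-C_1h]$.

The next conditions, also from \cite{Vogt}, concern a real array $\{W_{t,T}\}$. All bounds are uniform in $t$ and $T$.
\begin{itemize}
\item[(K1)] For some $s>2$, the moments $\E|W_{t,T}|^s$ are bounded.
\item[(K2)] The mixing coefficients of $\{X_{t,T},W_{t,T}\}$ obey $\alpha(k)\le Ak^{-\beta}$, where $A<\infty$ and $\beta>(2s-2)/(s-2)$.
\item[(K3)] The functions $f_{X_{t,T}}(x)$ and $\E[|W_{t,T}|^s\mid X_{t,T}=x]f_{X_{t,T}}(x)$ are bounded on compact sets. For some integer $l^*\ge1$, so is
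\[
\E\bigl[|W_{t,T}W_{t+l,T}|\bigm|X_{t,T}=x,\,X_{t+l,T}=x'\bigr]f_{X_{t,T},X_{t+l,T}}(x,x'),
\]
uniformly in $l\ge l^*$. Here $f_V$ denotes the density of $V$.
\end{itemize}

Finally, our condition on the bandwidth is
\begin{equation}\label{H}
T^{1/s}\,(Th^{-d})^{1/(\beta+1)}\,a_T\to0.\tag{H}
\end{equation}
The first factor bounds the order of $\max_t|W_{t,T}|$, and the second is the block length used in the proof. As we shall see, (\ref{H}) follows from the conditions imposed in \cite{Vogt}.

\subsection{Uniform convergence rates for kernel averages}

Let $\mathcal G$ be the class of products $G(w)=\prod_{j=0}^dg_j(w^j)$ of Lipschitz functions $g_j:\R\to\R$ that vanish outside $[-C_1,C_1]$. For $G\in\mathcal G$, define
\[
\hat\psi_{G,W}(z)=\frac1{Th^{d+1}}\sum_{t=1}^TG\Bigl(\frac{Z_t-z}h\Bigr)W_{t,T}.
\]

\begin{theorem}\label{thm-av}
Under (K1)--(K3) and (\ref{H}), every $G\in\mathcal G$ satisfies
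\[
\sup_{z\in[0,1]\times S}\bigl|\hat\psi_{G,W}(z)-\E\hat\psi_{G,W}(z)\bigr|=O_p(a_T).
\]
\end{theorem}

The idea of the proof is as follows. While $z$ ranges over a cube of side $h$, only the observations in a slightly larger cube contribute to the average. Once we have restricted the sum to these observations and written $G$ as a Fourier integral, $z$ appears only in a factor of modulus one. What remains is a maximum over $O(h^{-(d+1)})$ cubes. Appendix \ref{appA} contains the details.

\subsection{Uniform convergence rates for NW estimates}

We now state the main result.

\begin{theorem}\label{thm-nw}
Assume (C1)--(C6), and (K1)--(K3) for $W_{t,T}=1$ and for $W_{t,T}=\varepsilon_{t,T}$. Let $f$ be bounded away from zero on $[0,1]\times S$. If (\ref{H}) holds and $b_T\to0$, then
\begin{equation}\label{rate}
\sup_{z\in I_h\times S}|\hat m(z)-m(z)|=O_p(a_T+hb_T+h^2).
\end{equation}
\end{theorem}

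In place of (\ref{H}), Theorems 4.1 and 4.2 of \cite{Vogt} assume that
\begin{equation}\label{V}
\beta>\frac{2+s(d+2)}{s-2},\qquad
\frac{\phi_T\log T}{T^\theta h^{d+1}}\to0,\qquad
\theta=\frac{\beta(1-2/s)-2/s-d-2}{\beta+2-d},
\end{equation}
where $\phi_T\to\infty$ (with $\phi_T=\log\log T$ in Theorem 4.2). They are therefore contained in the following statement.

\begin{corollary}\label{cor}
Condition (\ref{V}) implies (\ref{H}). Hence Theorems \ref{thm-av} and \ref{thm-nw} hold with (\ref{V}) in place of (\ref{H}), and the supremum in (\ref{rate}) is of the order (\ref{vogt-rate}).
\end{corollary}

The simpler argument gives slightly more than the original one. The term $hb_T$ equals $h^{1-r}$ times the middle term of (\ref{vogt-rate}). Moreover, (\ref{H}) is met by $h=T^{-\xi}$ with small $\xi>0$ whenever $\beta>(s+2)/(s-2)$. Neither this bound nor the one in (K2) grows with $d$, in contrast to (\ref{V}). Theorem \ref{thm-nw} and the corollary are proved in Appendix \ref{appB}.

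\section{Concluding remarks}

Of the earlier treatment of the stochastic part, we have retained the truncation, the use of blocks and the variance bound for a block. The fine grid, the dominating kernel and the Liebscher--Rio inequality are no longer needed. In the bias part, Lemma \ref{lem-mean} replaces the four-term decomposition, the Riemann sum lemmas and the separate analysis of the denominator.

We have not revisited the results of \cite{Vogt} on autoregressive processes, asymptotic normality or additive models. Since $\mathcal G$ is closed under multiplication by monomials, Theorem \ref{thm-av} also covers the kernel averages that occur in local polynomial estimation.

\appendix

\section{Kernel averages}\label{appA}

In both appendices we write $X_t$ and $W_t$ for $X_{t,T}$ and $W_{t,T}$. The letter $C$ stands for constants that depend only on $S$, $G$ and the quantities in the assumptions. Since (\ref{H}) forces $a_T\to0$, we may take $T$ so large that
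\begin{equation}\label{large}
h\le1,\qquad Th\ge Th^{d+1}\ge\log T\ge1.
\end{equation}

\subsection*{Preliminaries}

We begin with the maximal inequality. Here $\alpha$ denotes the mixing coefficients of $\{X_t,W_t\}$, and an interval is a set of consecutive indices in $\{1,\dots,T\}$.

\begin{lemma}\label{lem-max}
For $\nu=1,\dots,N$, let $J_\nu$ be an interval with at most $n$ elements, and let $\xi_{t,\nu}$, $t\in J_\nu$, be centered real functions of $(X_t,W_t)$ with $|\xi_{t,\nu}|\le c$. Suppose that $\Var(\sum_{t\in J}\xi_{t,\nu})\le\sigma^2|J|$ for all intervals $J\subset J_\nu$. If $q$ is an integer with $1\le q\le n$ and $0<\lambda\le1/(qc)$, then
\[
\E\max_{\nu\le N}\Bigl|\sum_{t\in J_\nu}\xi_{t,\nu}\Bigr|
\le\frac2\lambda\Bigl(\log(4N)+\lambda^2\sigma^2n+32e\,N\,\frac nq\,\alpha(q)\Bigr).
\]
\end{lemma}

\begin{proof}
Cut each $J_\nu$ into consecutive blocks of length $q$, the last one possibly shorter. Sum separately over the odd and the even blocks, and allow both signs. This produces $4N$ sums $\Sigma$, and the maximum in the lemma is at most $2\max\Sigma$.

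Fix one of them and write it as $\Sigma=\sum_kB_k$, where the $B_k$ are its signed block sums. There are at most $\lceil n/(2q)\rceil\le n/q$ of these, they are separated by gaps of length $q$, and $|\lambda B_k|\le1$. Define
\[
\mu_k=\E[e^{\lambda B_k}\mid B_1,\dots,B_{k-1}],\qquad
M_\Sigma=\prod_k\frac{e^{\lambda B_k}}{\mu_k},\qquad
R_\Sigma=\sum_k|\mu_k-\E\mu_k|.
\]
Successive conditioning gives $\E M_\Sigma=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E\mu_k\le1+\lambda^2\E B_k^2$. Together with $\log\mu_k\le\mu_k-1$, this yields
\[
\lambda\Sigma=\log M_\Sigma+\sum_k\log\mu_k\le\log M_\Sigma+\lambda^2\sigma^2n+R_\Sigma .
\]
Taking the maximum over the $4N$ sums, we obtain
\[
\lambda\max\Sigma\le\log\Bigl(\sum_\Sigma M_\Sigma\Bigr)+\lambda^2\sigma^2n+\sum_\Sigma R_\Sigma .
\]
By Jensen's inequality, the first term on the right has expectation at most $\log(4N)$. For the last term, (\ref{cov}) with $p=\infty$ gives
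\[
\E|\mu_k-\E\mu_k|=\Cov\bigl(\operatorname{sign}(\mu_k-\E\mu_k),\,e^{\lambda B_k}\bigr)\le8e\,\alpha(q).
\]
Hence $\E R_\Sigma\le8e(n/q)\alpha(q)$, and the lemma follows.
\end{proof}

Next, let $B\subset\R^d$ be any cube of side $(1+2C_1)h$ that meets $S$. All such cubes lie in one compact set. Thus (K3) and the inequality $|W_t|^p\le1+|W_t|^s$ show that
\begin{equation}\label{mom}
\E\bigl[|W_t|^pI(X_t\in B)\bigr]\le Ch^d\qquad\text{for }1\le p\le s.
\end{equation}
The following variance bound and its proof are standard; cf.\ \cite[Theorem 1]{Hansen}.

\begin{lemma}\label{lem-var}
Let $\eta_t$ be real functions of $(X_t,W_t)$ with $|\eta_t|\le|W_t|I(X_t\in B)$. Then $\Var(\sum_{t\in J}\eta_t)\le Ch^d|J|$ for every interval $J$.
\end{lemma}

\begin{proof}
Put $c_l=\max_t|\Cov(\eta_t,\eta_{t+l})|$ and $\gamma=2-2/s>1$. By (\ref{mom}) with $p=2$, we have $c_l\le Ch^d$ for all $l\ge0$. For $l\ge l^*$ there are two further bounds. The second part of (K3) and (\ref{mom}) with $p=1$ give $c_l\le Ch^{2d}$. As $\beta(1-2/s)>\gamma$ by (K2), inequalities (\ref{cov}) and (\ref{mom}) with $p=s$ give $c_l\le Ch^{2d/s}l^{-\gamma}=Ch^{2d}(lh^d)^{-\gamma}$. Therefore
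\[
\sum_{l\ge0}c_l\le Cl^*h^d+Ch^{2d}\int_0^\infty\min\{1,(yh^d)^{-\gamma}\}\,dy\le Ch^d .
\]
The variance is at most $2|J|\sum_{l\ge0}c_l$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm-av}}

Choose the block length and the truncation level as
\[
q=\bigl\lceil(Th^{-d})^{1/(\beta+1)}\bigr\rceil,\qquad\tau=\frac1{2qa_T}.
\]
Condition (\ref{H}) says that $T^{1/s}/\tau\to0$. For large $T$ we thus have $\tau\ge T^{1/s}$, and then $q\le1/a_T\le Th$ by (\ref{large}).

\medskip\noindent\textsc{Truncation.}
Let $\bar W_t=W_tI(|W_t|\le\tau)$. By (K1), the probability that $\bar W_t\ne W_t$ for some $t$ is at most $CT\tau^{-s}\to0$. For each $z$, at most $CTh$ indices contribute to $\hat\psi_{G,W}(z)$. Using $|W_t-\bar W_t|\le\tau^{1-s}|W_t|^s$ and (\ref{mom}), we get
\[
\sup_{z\in[0,1]\times S}\bigl|\E\hat\psi_{G,W}(z)-\E\hat\psi_{G,\bar W}(z)\bigr|\le C\tau^{1-s}\le CT^{-1/2}\le Ca_T .
\]
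It is therefore enough to prove the theorem with $\bar W$ in place of $W$.

\medskip\noindent\textsc{Local Fourier inversion.}
Each factor $g_j$ of $G$ is Lipschitz with compact support, so $g_j$ and $g_j'$ lie in $L^2$. By Plancherel's theorem, $(1+|\omega|)\hat g_j(\omega)$ is square integrable, and by the Cauchy--Schwarz inequality the Fourier transform $\hat g_j$ is integrable. Hence there is a function $\hat G\in L^1(\R^{d+1})$ with $G(w)=\int\hat G(\omega)e^{\ii\omega\cdot w}\,d\omega$ for every $w$.

Cover $[0,1]\times S$ by $N\le Ch^{-(d+1)}$ closed cubes of side $h$ that meet it. Enlarge them concentrically to cubes $Q_1,\dots,Q_N$ of side $(1+2C_1)h$. The indices $t$ for which $t/T$ lies in the time projection of $Q_\nu$ form an interval $J_\nu$ with at most $n=(2+2C_1)Th$ elements. If $z$ belongs to the $\nu$th small cube, then $G((\cdot-z)/h)$ vanishes outside $Q_\nu$, so that
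\[
G\Bigl(\frac{Z_t-z}h\Bigr)\bar W_t=\int\hat G(\omega)\,e^{-\ii\omega\cdot z/h}\,\eta_{t,\nu}(\omega)\,d\omega,
\qquad
\eta_{t,\nu}(\omega)=I(Z_t\in Q_\nu)\,e^{\ii\omega\cdot Z_t/h}\,\bar W_t .
\]
We center this identity, sum over $t$ and take absolute values. By Fubini's theorem,
\begin{equation}\label{fourier}
\E\sup_{z\in[0,1]\times S}\bigl|\hat\psi_{G,\bar W}(z)-\E\hat\psi_{G,\bar W}(z)\bigr|
\le\frac1{Th^{d+1}}\int|\hat G(\omega)|\,\Delta(\omega)\,d\omega,
\end{equation}
where
\[
\Delta(\omega)=\E\max_{\nu\le N}\Bigl|\sum_{t\in J_\nu}\bigl(\eta_{t,\nu}(\omega)-\E\eta_{t,\nu}(\omega)\bigr)\Bigr| .
\]

\medskip\noindent\textsc{Bounding $\Delta(\omega)$.}
Apply Lemma \ref{lem-max} to the real and the imaginary parts, with $c=2\tau$ and $\lambda=a_T=1/(qc)$. By Lemma \ref{lem-var}, we may take $\sigma^2=Ch^d$ for all $\omega$. Since $N\le CT$ by (\ref{large}),
\[
\Delta(\omega)\le\frac C{a_T}\bigl(\log T+a_T^2\,Th^{d+1}+Th^{-d}q^{-\beta-1}\bigr)\le\frac{C\log T}{a_T}=Ca_T\,Th^{d+1},
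\]
where we have used the definitions of $a_T$ and $q$. The right-hand side of (\ref{fourier}) is thus at most $Ca_T$, and Markov's inequality finishes the proof.\qed

\section{The NW estimate}\label{appB}

Local stationarity enters only through the following lemma.

\begin{lemma}\label{lem-mean}
Assume (C1), (C2), (C4) and (\ref{large}), and let $G\in\mathcal G$. Uniformly in $z\in I_h\times S$,
\[
\E\hat\psi_{G,1}(z)=f(z)\int G(w)\,dw+O(b_T+h).
\]
\end{lemma}

\begin{proof}
For $v\in(0,1]$, put $t=\lceil vT\rceil$ and $Z(v)=(v,X_t(v))$. By (C1),
\[
\|Z_t-Z(v)\|\le C\,\frac{1+U_{t,T}(v)}T .
\]
Being bounded and Lipschitz, $G$ is H\"older continuous of order $r$. As $r\le\rho$, it follows that
\[
\Bigl|\E G\Bigl(\frac{Z_{\lceil vT\rceil}-z}h\Bigr)-\E G\Bigl(\frac{Z(v)-z}h\Bigr)\Bigr|\le\frac C{(Th)^r}.
\]
Both expectations vanish unless $|v-u|\le C_1h+1/T\le(C_1+1)h$. Now integrate over $v\in(0,1]$ and divide by $h^{d+1}$. The first expectation turns into $\E\hat\psi_{G,1}(z)$ exactly, and $X_t(v)$ has density $f(v,\cdot)$. Hence
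\[
\E\hat\psi_{G,1}(z)=\frac1{h^{d+1}}\int_{[0,1]\times\R^d}G\Bigl(\frac{y-z}h\Bigr)f(y)\,dy+O(b_T).
\]
Because $u\in I_h$, the domain of integration contains the support of $G((\cdot-z)/h)$. On this support, $|f(y)-f(z)|\le Ch$ by (C2) and (C4). The substitution $y=z+hw$ gives the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{thm-nw}}

All bounds below are uniform in $z\in I_h\times S$. Let $\KK_j(w)=w^j\KK(w)$. The functions $\KK$, $\KK_j$ and $|\KK|$ belong to $\mathcal G$. Moreover, $\int\KK=1$, and $\int\KK_j=0$ by symmetry.

If $w=(Z_t-z)/h$ lies in the support of $\KK$, then (C5) and Taylor's formula give
\[
\Bigl|m(Z_t)-m(z)-h\sum_{j=0}^d\partial_jm(z)\,w^j\Bigr|\le Ch^2 .
\]
Inserting $Y_{t,T}=m(Z_t)+\varepsilon_{t,T}$ into the definition of $\hat m$, we conclude that
\begin{equation}\label{decomp}
|\hat\psi_{\KK,1}|\,|\hat m-m|\le|\hat\psi_{\KK,\varepsilon}|+Ch\sum_{j=0}^d|\hat\psi_{\KK_j,1}|+Ch^2\,\hat\psi_{|\KK|,1}.
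\end{equation}
The average $\hat\psi_{\KK,\varepsilon}$ has mean zero by (\ref{model}), so it is $O_p(a_T)$ by Theorem \ref{thm-av}. The same theorem and Lemma \ref{lem-mean} yield
\[
\hat\psi_{\KK,1}=f+o_p(1),\qquad
\hat\psi_{\KK_j,1}=O_p(a_T+b_T+h),\qquad
\hat\psi_{|\KK|,1}=O_p(1).
\]
The right-hand side of (\ref{decomp}) is therefore $O_p(a_T+hb_T+h^2)$. With probability tending to one, $\hat\psi_{\KK,1}\ge\frac12\inf_{[0,1]\times S}f>0$ on all of $I_h\times S$. This proves (\ref{rate}).\qed

\subsection*{Proof of Corollary \ref{cor}}

Assume (\ref{V}) and put $\kappa=\beta+2-d$, which is positive because $\beta>d+2$. The definition of $\theta$ can be rewritten as
\[
\frac{(1-\theta)\kappa}2=2+\frac{\beta+1}s .
\]
The bandwidth condition in (\ref{V}) gives $a_T^2=o(T^{\theta-1})$. Thus $a_T^\kappa=o(T^{-2-(\beta+1)/s})$, and in particular $a_T\to0$. For large $T$ we have $h^{-d}\le Ta_T^2$, so the $(\beta+1)$th power of the expression in (\ref{H}) satisfies
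\[
T^{1+(\beta+1)/s}\,h^{-d}\,a_T^{\beta+1}\le T^{2+(\beta+1)/s}\,a_T^{\beta+3}\le T^{2+(\beta+1)/s}\,a_T^\kappa\to0 .
\]
Finally, $hb_T=h^{1-r}T^{-r}h^{-d}\le T^{-r}h^{-d}$, so (\ref{rate}) implies (\ref{vogt-rate}).\qed

\begin{thebibliography}{99}

\bibitem{Andrews} Andrews, D. W. K. (1995). Nonparametric kernel estimation for semiparametric models. \emph{Econometric Theory} \textbf{11} 560--596.

\bibitem{Bierens} Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. \emph{J. Amer. Statist. Assoc.} \textbf{78} 699--707.

\bibitem{Dahlhaus} Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} \textbf{25} 1--37.

\bibitem{DM} Dedecker, J. and Merlev\`ede, F. (2016). A deviation bound for $\alpha$-dependent sequences with applications to intermittent maps. arXiv:1601.05567.

\bibitem{Pena} de la Pe\~na, V. H. (1999). A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} \textbf{27} 537--564.

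\bibitem{Freedman} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} \textbf{3} 100--118.

\bibitem{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem{Hansen} Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} \textbf{24} 726--748.

\bibitem{Kristensen} Kristensen, D. (2009). Uniform convergence rates of kernel estimators with heterogeneous dependent data. \emph{Econometric Theory} \textbf{25} 1433--1445.

\bibitem{Kurisu} Kurisu, D. (2021). Nonparametric regression for locally stationary functional time series. arXiv:2105.07613.

\bibitem{Liebscher} Liebscher, E. (1996). Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. \emph{Stochastic Process. Appl.} \textbf{65} 69--80.

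\bibitem{Masry} Masry, E. (1996). Multivariate local polynomial regression for time series: Uniform strong consistency and rates. \emph{J. Time Series Anal.} \textbf{17} 571--599.

\bibitem{MT} Matsuoka, D. H. and Torrent, H. S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.

\bibitem{Park} Park, J. (2025). Transfer learning and locally linear regression for locally stationary time series. arXiv:2511.12948.

\bibitem{Parzen} Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Ann. Math. Statist.} \textbf{33} 1065--1076.

\bibitem{Rio} Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. \emph{Ann. Probab.} \textbf{23} 1188--1203.

\bibitem{Vogt} Vogt, M. (2012). Nonparametric regression for locally stationary time series. \emph{Ann. Statist.} \textbf{40} 2601--2633. arXiv:1302.4198.

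\end{thebibliography}

\end{document}
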